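# A Short Proof of Global Convergence for the Bakhtiari–Tits Feasible Interior-Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakhtiari and Tits proved that all accumulation points of their feasible primal-dual interior-point method are KKT points. They assumed that the problem functions are continuously differentiable, that the active constraint gradients are linearly independent, and that, along bounded subsequences, the Hessian estimates are bounded and the condensed Newton matrices are uniformly positive definite. We give a short, self-contained proof of this theorem, for the same algorithm and under the same assumptions. The proof rests on one matrix, which yields both the multiplier estimate and the response of the search direction to the barrier parameter. Two identities show that this matrix stays bounded along bounded subsequences, so that no limiting Newton system has to be studied.

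**Keywords:** nonlinear programming, primal-dual interior-point methods, feasible iterates, global convergence

## 1. Introduction

Interior-point methods are among the standard tools of smooth nonconvex optimization (see [3] for a survey). Here we are concerned with the problem

$$\min_{x\in\mathcal R^n} f(x)\quad\text{s.t.}\quad d_j(x)\ge 0,\quad j=1,\dots,m, \tag{P}$$

and with methods that keep every iterate feasible and reduce $f$ at every step. One such method is due to Panier, Tits and Herskovits [6]. It was extended in [9] to allow indefinite Hessian estimates. Drawing on an idea of Qi and Qi [7], Bakhtiari and Tits [1] equipped it with a vector barrier parameter that pushes the iterates away from constraints with negative multiplier estimates. Their main result [1, Theorem 8] is that, under Assumptions 1–4 below, only KKT points can be accumulation points.

Our aim is to simplify the proof of that result. The only earlier proof known to us, that of [1], goes through seven lemmas. It bounds the multiplier estimates by a normalization argument, which applies when the search directions tend to zero. In the remaining case it takes limits of the dual iterates and Hessian estimates, and follows the direction-finding quantities to their limits one by one. It turns to [6, 9] for four facts: nonsingularity of the Newton matrix, nonsingularity of its limit, descent of the unperturbed direction, and a lower bound on the step size.

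The observation behind the present proof is that the linear map $P_k$ taking the objective gradient to the multiplier estimate is bounded along every bounded subsequence of iterates, however small the constraint values and dual variables become (Lemma 2). This bounds the multiplier estimates. The *transpose* of $P_k$ takes the scaled barrier parameter to the resulting change in the search direction, so the same bound controls the directions. The normalization argument, the limiting Newton system and the continuity lemma [1, Lemma 6] are then all unnecessary, and no result from the literature is invoked.

Several ingredients are not new. The case distinction that looks back one iteration comes from [1, 6], and our Lemmas 3 and 4 play the roles of Lemmas 4 and 7 of [1]. The elimination in Lemma 1 appears in the proof of [1, Lemma 3]. The rank condition behind (15) also underlies the multiplier function of Glad and Polak [5], and the use of the last rejected trial step is a textbook device [2, Section 1.2]. Lemma 2 is in the spirit of the weight-independent bounds of Stewart [8] and Todd [10] for least squares, and of Forsgren and Sporre [4] for convex quadratic programming. Those bounds concern a fixed constraint matrix.

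Section 2 describes the algorithm. Section 3 proves the theorem and then, as a supplement, recovers the result that links it in [1] to the local theory. Section 4 contains closing comments. Norms are Euclidean, vector inequalities hold componentwise, superscripts on vectors denote components, and $e$ is the vector of ones.

## 2. The algorithm

Write $X=\{x: d(x)\ge0\}$, $X_0=\{x:d(x)>0\}$ and $I(x)=\{j:d_j(x)=0\}$. The standing assumptions are those of [1].

*Assumption 1.* $X\neq\emptyset$.

*Assumption 2.* The functions $f,d_1,\dots,d_m$ are of class $C^1$.

*Assumption 3.* At each $x\in X$, the gradients $\nabla d_j(x)$, $j\in I(x)$, are linearly independent.

Let $g=\nabla f$, let $B$ be the Jacobian of $d$, and let $D=\operatorname{diag}(d_j)$. We call $x\in X$ a *KKT point* if, for some $\zeta\in\mathcal R^m$,

$$B(x)^T\zeta=g(x),\qquad D(x)\zeta=0,\qquad \zeta\ge0. \tag{1}$$

An iteration starts from $x\in X$, a dual vector $z>0$, and a Hessian estimate $W$. We say that $W$ is *admissible* at $(x,z)$ if it is symmetric and

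$$Q(p):=\langle p,Wp\rangle+\sum_{j\notin I(x)}\frac{z^j}{d_j(x)}\langle\nabla d_j(x),p\rangle^2>0 \tag{2}$$

for every $p\ne0$ orthogonal to all $\nabla d_j(x)$, $j\in I(x)$. Put $Z=\operatorname{diag}(z^j)$ and omit the argument $x$. The Newton system with barrier parameter $\mu\in\mathcal R^m$, written for a primal direction $p$ and a new multiplier estimate $\zeta$, is

$$B^T\zeta=g+Wp,\qquad D\zeta=\mu-ZBp. \tag{3}$$

The method solves (3) twice. Let $(u,y)$ be the solution for $\mu=0$. The second value of $\mu$ depends on constants $\nu>2$, $\theta\in(0,1)$, $M>0$, and on a continuous map $\Phi:X\times\mathcal R^m\to\mathcal R^m$ such that

$$\Phi^j(x,\zeta)>0\ \text{ if }\ \zeta^j<-Md_j(x),\qquad \Phi^j(x,\zeta)=0\ \text{ otherwise.} \tag{4}$$

Define

$$\phi=\Phi(x,y),\quad \rho=\|u\|^\nu+\|\phi\|,\quad \delta=\langle g,u\rangle+\langle y,Z^{-1}\phi\rangle,\quad E=\langle y,\rho e-Z^{-1}\phi\rangle, \tag{5}$$

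$$\beta=\begin{cases}1&\text{if }E\le0,\\ \min\{(1-\theta)|\delta|/E,\,1\}&\text{if }E>0,\end{cases}\qquad s=(1-\beta)Z^{-1}\phi+\beta\rho e, \tag{6}$$

and let $(v,\lambda)$ solve (3) for $\mu=Zs$. In the notation of [1], $u=\Delta x^0$, $y=z+\Delta z^0$, $v=\Delta x$, $\lambda=z+\Delta z$ and $\beta=\varphi$.

For $x\in X_0$, set

$$H=W+B^TD^{-1}ZB,\qquad P=D^{-1}ZBH^{-1}. \tag{7}$$

At such a point, (2) says that the condensed Newton matrix $H$ is positive definite, so $P$ is defined.

**Lemma 1.** *Suppose Assumption 2 holds. Let $x\in X_0$ and $z>0$, and let $W$ be admissible at $(x,z)$. Then (3) is uniquely solvable, and*

$$u=-H^{-1}g,\qquad y=Pg,\qquad v=u+P^Ts, \tag{8}$$

$$\delta=-\langle u,Hu\rangle-\sum_j|y^j|\phi^j/z^j, \tag{9}$$

$$\langle g,v\rangle\le\theta\delta\le0. \tag{10}$$

**Proof:** System (3) is equivalent to $Hp=-g+B^TD^{-1}\mu$, $\zeta=D^{-1}(\mu-ZBp)$, which gives (8). Equation (9) holds because $g=-Hu$ and because, by (4), $\phi^j=0$ unless $y^j<0$. In particular $\delta\le0$. Finally, by (8), (5) and (6),

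$$\langle g,v\rangle=\langle g,u\rangle+\langle y,s\rangle=\delta+\beta E\le\delta+(1-\theta)|\delta|=\theta\delta.\qquad\square$$

Here is the method of [1]. A subscript $k$ indicates evaluation at $(x_k,z_k,W_k)$.

**Algorithm A**

*Parameters.* $\nu,\theta,\Phi$ as above; $\xi\in(0,1/2)$; $\eta,\kappa\in(0,1)$; $\tau\in(2,3)$; $z_{\max}>0$.

*Data.* $x_0\in X$, $0<z_0\le z_{\max}e$, and $W_0$ admissible at $(x_0,z_0)$.

For $k=0,1,\dots$, perform the following steps.

*Step 1. Directions.*

i. Compute $(u_k,y_k)$. Stop if $u_k=0$ and $y_k\ge0$.

ii. Compute $\mu_k=Z_ks_k$ from (5)–(6), and then $(v_k,\lambda_k)$.

iii. With $I_k=\{j:d_j(x_k)\le\lambda_k^j\}$, let $w_k$ minimize $\frac12\langle w,W_kw\rangle$ subject to

$$d_j(x_k+v_k)+\langle\nabla d_j(x_k),w\rangle=\max\Big\{\|v_k\|^\tau,\ \max_{i\in I_k}\big|1-z_k^i/\lambda_k^i\big|^\kappa\|v_k\|^2\Big\},\quad j\in I_k.$$

Take $w_k=0$ instead if there is no minimizer or if its norm exceeds $\|v_k\|$.

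*Step 2. Arc search.* Put $x_k(\alpha)=x_k+\alpha v_k+\alpha^2w_k$. Let $\alpha_k$ be the largest $\alpha\in\{1,\eta,\eta^2,\dots\}$ for which

$$f(x_k(\alpha))\le f(x_k)+\xi\alpha\langle g_k,v_k\rangle,\qquad d(x_k(\alpha))>0. \tag{11}$$

*Step 3. Updates.* Put $x_{k+1}=x_k(\alpha_k)$ and

$$z_{k+1}^j=\min\big\{\max\{\|v_k\|^2,\lambda_k^j\},\,z_{\max}\big\},\quad j=1,\dots,m. \tag{12}$$

Choose $W_{k+1}$ admissible at $(x_{k+1},z_{k+1})$.

*Remark 1.* All we shall use about $w_k$ is that $\|w_k\|\le\|v_k\|$. In particular,

$$\|x_{k+1}-x_k\|\le2\|v_k\|. \tag{13}$$

If the algorithm stops, then $x_k$ is a KKT point by (3). The theorem concerns runs with infinitely many iterations.¹ In such a run, (11) gives $x_k\in X_0$ for all $k\ge1$, even if $x_0$ is a boundary point. Moreover $z_k>0$ for all $k$, by induction. Indeed, by (12) it suffices to exclude $v_k=0$. In that event $x_k=x_{k+1}\in X_0$, so (9)–(10) give $u_k=0$, then (3) gives $y_k=0$, and the algorithm would have stopped. Lemma 1 therefore applies at every $k\ge1$.

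## 3. Convergence analysis

Fix an infinite run of Algorithm A. An *index set* is an infinite set of positive integers, and to *thin* it is to replace it by an infinite subset. The remaining hypothesis of [1, Theorem 8] is the following.

*Assumption 4.* For each index set $K$ on which $x_k$ is bounded, there are $\sigma_1,\sigma_2>0$ with $\langle p,H_kp\rangle\ge\sigma_1\|p\|^2$ and $\|W_k\|\le\sigma_2$ for all $p\in\mathcal R^n$ and $k\in K$.

On such a set, (9) yields

$$\sigma_1\|u_k\|^2+\frac1{z_{\max}}\sum_j|y_k^j|\phi_k^j\le|\delta_k|. \tag{14}$$

We first bound $P_k$. We then show that, along a convergent subsequence, the limit is a KKT point if $\delta_k\to0$, and that $\delta_k\to0$ if $Z_k^{-1}$ is bounded.

**Lemma 2.** *Suppose Assumptions 1–4 hold, and let $x_k$ be bounded on an index set $K$. Then there is a constant $C$ such that*

$$\|\zeta\|\le C\big(\|B_k^T\zeta\|+\|D_k\zeta\|\big)\qquad\text{for all }\zeta\in\mathcal R^m,\ k\in K. \tag{15}$$

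*Moreover, $P_k$, $u_k$ and $y_k$ are bounded on $K$.*

**Proof:** Let $x\in X$. If $D(x)\zeta=0$, then $\zeta$ vanishes outside $I(x)$. If also $B(x)^T\zeta=0$, then $\zeta=0$ by Assumption 3. Hence $\|B(x)^T\zeta\|+\|D(x)\zeta\|$ has a positive minimum as $\zeta$ ranges over the unit sphere and $x$ over the compact closure of $\{x_k:k\in K\}$. This proves (15). Next, by (7),

$$B_k^TP_k=\mathrm{Id}-W_kH_k^{-1},\qquad D_kP_k=Z_kB_kH_k^{-1}. \tag{16}$$

Both right-hand sides are bounded on $K$, since $\|H_k^{-1}\|\le1/\sigma_1$, $\|W_k\|\le\sigma_2$ and $\|Z_k\|\le z_{\max}$. Applying (15) to each column shows that $P_k$ is bounded. By (8), so are $u_k$ and $y_k$. $\square$

**Lemma 3.** *Suppose Assumptions 1–4 hold. If $x_k\to x^*$ and $\delta_k\to0$ on an index set $K$, then $x^*$ is a KKT point.*

**Proof:** Since $X$ is closed, $x^*\in X$. By Lemma 2, we may thin $K$ so that $y_k\to y^*$. By (14), $u_k\to0$ on $K$ and $y^{*j}\Phi^j(x^*,y^*)=0$ for all $j$. As $W_k$ and $Z_k$ are bounded on $K$, (3) with $\mu=0$ gives

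$$B(x^*)^Ty^*=g(x^*),\qquad D(x^*)y^*=0.$$

If some $y^{*j}$ were negative, we would have $d_j(x^*)=0$, and so $\Phi^j(x^*,y^*)>0$ by (4), a contradiction. Thus (1) holds with $\zeta=y^*$. $\square$

**Lemma 4.** *Suppose Assumptions 1–4 hold. If $x_k\to x^*$ and $Z_k^{-1}$ is bounded on an index set $K$, then $\delta_k\to0$ on $K$.*

**Proof:** Otherwise, thin $K$ so that $\delta_k\le-c<0$. All bounds and limits below are taken on $K$.

By Lemma 2, continuity of $\Phi$, and (5)–(6), the quantities $\phi_k$, $\rho_k$, $E_k$ and $s_k$ are bounded. Hence so is $v_k=u_k+P_k^Ts_k$, and then so is $\lambda_k$, by (3) and (15).

Since $|\delta_k|\ge c$ and $E_k$ is bounded, $\beta_k$ is bounded away from zero. So is $\rho_k$, because (5) gives $c\le\|g_k\|\|u_k\|+\|Z_k^{-1}y_k\|\|\phi_k\|$. Thus $s_k^j\ge\beta_k\rho_k\ge\gamma$ for all $j$ and some $\gamma>0$. The second equation in (3) now gives

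$$\langle\nabla d_j(x_k),v_k\rangle=s_k^j-d_j(x_k)\lambda_k^j/z_k^j\ge\gamma+o(1),\qquad j\in I(x^*). \tag{17}$$

By (10) and (11), the full sequence $\{f(x_k)\}_{k\ge1}$ is nonincreasing, so it converges to $f(x^*)$. Since $f(x_k)-f(x_{k+1})\ge\xi\theta c\,\alpha_k$ on $K$, we get $\alpha_k\to0$. For large $k\in K$, therefore, the step $t_k=\alpha_k/\eta$ was tried and rejected.

On the other hand, $t_k\to0$ and $v_k,w_k$ are bounded. For any $C^1$ function $h$, the mean value theorem thus gives

$$h(x_k(t_k))=h(x_k)+t_k\langle\nabla h(x_k),v_k\rangle+o(t_k).$$

Together with (10) and (17), this shows that

$$\begin{aligned}
f(x_k(t_k))-f(x_k)-\xi t_k\langle g_k,v_k\rangle&\le-(1-\xi)\theta c\,t_k+o(t_k),\\
d_j(x_k(t_k))&\ge\gamma t_k+o(t_k), &&j\in I(x^*),\\
d_j(x_k(t_k))&\to d_j(x^*)>0, &&j\notin I(x^*).
\end{aligned}$$

So $t_k$ satisfies (11) for large $k\in K$, a contradiction. $\square$

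We can now prove Theorem 8 of [1].

**Theorem 5.** *Under Assumptions 1–4, if Algorithm A generates an infinite sequence $\{x_k\}$, then each of its accumulation points is a KKT point of* (P).

**Proof:** Let $x_k\to x^*$ on an index set $K\subseteq\{2,3,\dots\}$. If $Z_k^{-1}$ is bounded on $K$, apply Lemmas 4 and 3. If not, then by (12) we may thin $K$ so that $v_{k-1}\to0$. Then $x_{k-1}\to x^*$ by (13), and $\theta|\delta_{k-1}|\le\|g_{k-1}\|\|v_{k-1}\|\to0$ by (10). Apply Lemma 3 to $\{k-1:k\in K\}$. $\square$

*Remark 2.* The lower bound in (12) cannot be replaced by mere positivity of $z_k$. Take $n=2$, $m=1$, $f(x)=x^1+x^2$ and $d_1(x)=x^1$, a problem with no KKT point. Let $W_k=\mathrm{Id}$, $z_{\max}=1$ and $0<x_0^1<1/4$, and use $z_k=\omega x_k^1$ for all $k$, where $\omega=2^{-1-\nu/2}$. Assumptions 1–4 hold. From (8) we find $y_k>0$, $\phi_k=0$, $\omega s_k\le1/2$, $v_k^1\le-1/4$ and $v_k^2=-1$, and Step 1iii returns $w_k=0$. The second coordinate thus decreases by at most four times as much as the first, which stays positive. Hence $x_k$ converges, necessarily to a non-KKT point.

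The lemmas we have dispensed with serve a second purpose in [1]. They lead to Proposition 10 of that paper, which makes the rate of convergence results of [6, 9] applicable. We show that this proposition does not need them either.

*Assumption 5.* Some accumulation point $x^*$ of $\{x_k\}$ is isolated among the KKT points, and its multiplier vector $z^*$ satisfies $z^{*j}>0$ for all $j\in I(x^*)$.

**Proposition 6.** *Suppose Assumptions 1–5 hold. Then $x_k\to x^*$ and*

$$\mu_k\to0,\qquad v_k\to0,\qquad\lambda_k\to z^*,\qquad z_{k+1}^j\to\min\{z^{*j},z_{\max}\}\ \text{ for all }j. \tag{18}$$

*Moreover, $\phi_k=0$ and $I_k=I(x^*)$ for all large $k$.*

**Proof:** Suppose first that $x_k\to x^*$ and $u_k\to0$ on an index set $K$. By (1) and (3), both $B_k^T(y_k-z^*)$ and $D_k(y_k-z^*)$ tend to zero on $K$, so $y_k\to z^*$ by (15). Since $z^{*j}>-Md_j(x^*)$ for all $j$, we have $\phi_k=0$ for large $k\in K$. Then $s_k=\beta_k\|u_k\|^\nu e\to0$, so $\mu_k\to0$ and, by (8) and Lemma 2, $v_k\to0$. The argument used for $y_k$ now gives $\lambda_k\to z^*$. With (12), this proves (18) on $K$.

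Next we show that $x_k\to x^*$ on $K$ forces $u_k\to0$ on $K$. If not, thin $K$ so that $\|u_k\|$ is bounded away from zero. By (14) and Lemma 4, $Z_k^{-1}$ is unbounded on $K$. As in the proof of Theorem 5, thin $K$ so that $x_{k-1}\to x^*$ and $\delta_{k-1}\to0$, whence $u_{k-1}\to0$. For $j\in I(x^*)$, the first paragraph shows that $z_k^j$ has a positive limit on $K$, and so

$$\langle\nabla d_j(x_k),u_k\rangle=-d_j(x_k)y_k^j/z_k^j\to0.$$

Since $u_k$ is bounded and $g_k-\sum_{j\in I(x^*)}z^{*j}\nabla d_j(x_k)\to0$, we obtain $\sigma_1\|u_k\|^2\le-\langle g_k,u_k\rangle\to0$, a contradiction.

Finally, take a closed ball of positive radius about $x^*$ containing no other KKT point, and let $K$ consist of all $k\ge1$ with $x_k$ in this ball. By Theorem 5, $x_k\to x^*$ on $K$. Hence $v_k\to0$ on $K$, and (13) shows that $k+1\in K$ for all large $k\in K$. So $K$ contains all large integers. The claim on $I_k$ holds because the limit of $\lambda_k^j-d_j(x_k)$ is positive for $j\in I(x^*)$ and negative otherwise. $\square$

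## 4. Concluding remarks

Under the original Assumptions 1–4, global convergence of the Bakhtiari–Tits method follows from the formulas (8), the identities (16), and a standard line search argument. The proof of Theorem 5 applies unchanged to any $\nu>0$, any $\xi\in(0,1)$, any correction with $\|w_k\|\le\|v_k\|$, and any dual update satisfying $\min\{\|v_k\|^2,z_{\min}\}\le z_{k+1}^j\le z_{\max}$ for a fixed $z_{\min}>0$. This includes the dual update used in the experiments of [1]. We have not revisited the superlinear and quadratic rates, which [1] takes over from [6, 9].

## Note

1. Theorem 5 does not require it, but every iteration can indeed be carried out, including one that starts on the boundary, as stated in [1]. Let $x\in X$, $z>0$, and let $W$ be admissible. If $(p,\zeta)$ solves (3) with $\mu=0$, then $p$ is orthogonal to the active gradients and $\langle g,p\rangle=\langle\zeta,Bp\rangle-\langle p,Wp\rangle=-Q(p)$. With $g$ replaced by $0$, this forces $p=0$, and then $\zeta=0$ by Assumption 3. So (3) is uniquely solvable, and (9) holds with $Q(u)$ in place of $\langle u,Hu\rangle$. Symmetry of $W$ and (3) give $\langle g,v-u\rangle=\langle y,Bv\rangle-\langle\lambda,Bu\rangle=\langle y,s\rangle$, so (10) holds too. If $\delta=0$, then $u=0$, $Dy=0$ and $y^j\phi^j=0$ for all $j$, so $y\ge0$ and the algorithm stops. Otherwise $\langle g,v\rangle<0$ and $\langle\nabla d_j(x),v\rangle=s^j\ge\beta\rho>0$ for $j\in I(x)$, so the arc search is finite.
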